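# A Speed Limit for Stochastic Majorize-Minimize Subspace Algorithms in Separable Binary Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quadratic majorization-minimization (MM) algorithms for logistic regression involve two design choices, the majorant and the search subspace. We determine how much these choices can gain on linearly separable data of full column rank. Stepsizes are bounded, with divergent partial sums $\Gamma_k$, and gradient errors are unbiased with bounded relative variance. Without penalty, no majorant and no subspace makes the loss $o(1/(\Gamma_k\log\Gamma_k))$. If the subspace does not depend on the current error, the best asymptotic constant is exactly $1/(2\rho)$, where $\rho$ is the largest achievable ratio of the smallest margin to the mean margin. The Jaakkola–Jordan majorant on the full space attains this constant on every such dataset, at any noise level if the stepsizes are square-summable. Its iterates converge in direction to a classifier achieving $\rho$, which can be nearly orthogonal to the maximum-margin one. An example shows that noise-dependent subspaces can beat the constant by an arbitrarily large factor. Finally, with a small ridge penalty $\mu$ and under the assumptions of Fest and Chouzenoux, coming within a factor two of the optimal value requires, with high probability, $\Gamma_k\gtrsim 1/(\mu\log^3(1/\mu))$.**

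***Index Terms*—Stochastic optimization, lower bounds, Majorization-Minimization, subspace acceleration, binary logistic regression, implicit bias.**

## I. Introduction

Training a linear classifier usually amounts to solving

$$\underset{x\in\mathbb R^N}{\text{minimize}}\quad F_\mu(x)=\frac1m\sum_{i=1}^m f(\ell_i^\top x)+\frac\mu2\|x\|^2, \tag{1}$$

where $f(t)=\log(1+e^{-t})$, $\ell_i$ is the $i$-th feature vector multiplied by its label, and $\mu\ge0$. Quadratic MM algorithms replace $F_\mu$ at each iteration by a tangent quadratic upper bound. Classical bounds are those of Böhning and Lindsay [1] and of Jaakkola and Jordan [9]. The latter yields an expectation-maximization (EM) algorithm [6], [15].

Fest and Chouzenoux [7] (see also [3]) minimize the majorant over a subspace, using a noisy gradient. They prove almost sure convergence when the noise is small relative to the gradient, apply this to (1) with $\mu>0$, and leave rates to future work. Their scheme accepts any quadratic majorant and a wide range of subspaces, so one may hope that a good choice brings a large acceleration. Separable data with a small penalty are the natural test. This is where the problem is ill-conditioned, and at $\mu=0$ their relative variance model covers minibatch sampling.

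In this work, we find the limit of such improvements on every separable dataset of full column rank, for bounded stepsizes. For $\mu=0$, we prove a lower bound valid for all majorants and subspaces. It has an explicit constant when the subspace does not depend on the current noise. We then show that the full-space algorithm of [7], with square-summable stepsizes, attains this constant, and we identify the classifier it selects. For $\mu>0$, we obtain a bound that is uniform in $\mu$ under the assumptions of [7].

Section II presents the algorithms. Section III states and discusses the results, and Section IV proves them. Section V gives two examples, and Section VI concludes.

## II. Problem formulation

### A. Quadratic majorants

Let $L\in\mathbb R^{m\times N}$ have rows $\ell_i^\top$, and write $F=F_0$. A symmetric positive definite matrix $A$ is a *majorant metric* at $x$ if

$$(\forall v\in\mathbb R^N)\quad F_\mu(x+v)\le F_\mu(x)+\nabla F_\mu(x)^\top v+\tfrac12\|v\|_A^2, \tag{2}$$

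where $\|v\|_A^2=v^\top Av$. We do not require $A$ to be a sum of bounds on the individual losses. The Jaakkola–Jordan metric [9], used in [7], is

$$A_{\rm JJ}(x)=\frac1m\sum_{i=1}^m\omega(\ell_i^\top x)\,\ell_i\ell_i^\top+\mu I,\qquad \omega(t)=\frac{\tanh(t/2)}{2t},\quad \omega(0)=\frac14. \tag{3}$$

### B. Stochastic subspace MM scheme

Starting from a deterministic $x_0$, the scheme of [7] reads

$$x_{k+1}=x_k-\gamma_kB_kg_k,\qquad B_k=D_k(D_k^\top A_kD_k)^\dagger D_k^\top, \tag{4}$$

where $g_k=\nabla F_\mu(x_k)+\epsilon_k$ and the columns of $D_k$ span the search subspace. Whatever $D_k$ is,

$$B_kA_kB_k=B_k,\qquad 0\preceq B_k\preceq A_k^{-1}. \tag{5}$$

The choice $A_k=A_{\rm JJ}(x_k)$, $D_k=I$ is called SMM in [7]. With exact gradients and $\gamma_k=1$, it is the EM algorithm of [15]. The memory gradient choice is $D_k=[-g_k\mid x_k-x_{k-1}]$.

### C. Link with linear programming

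The *margins* of $x$ are the numbers $\ell_i^\top x$. Their mean is $b^\top x$, where $b=\frac1m\sum_i\ell_i$. For separable data, define

$$\frac1\rho=\min\{b^\top x \;:\; \ell_i^\top x\ge1\text{ for all }i\}, \tag{6}$$

and let $X^*$ be the set of solutions. Thus $\rho\in(0,1]$ is the largest ratio of the smallest margin to the mean margin among separating classifiers.

## III. Asymptotical analysis

Let $(\mathcal F_k)$ be a filtration such that $x_k$ is $\mathcal F_k$-measurable and $(g_k,D_k)$ is $\mathcal F_{k+1}$-measurable. We write $\mathbb E_k=\mathbb E(\cdot\mid\mathcal F_k)$. The subspaces are *predictable* if each $D_k$ is $\mathcal F_k$-measurable. This covers $D_k=I$, and every deterministic subspace rule when gradients are exact.

### A. Assumptions

*Assumption 1:* $L$ has full column rank, and some $x$ has all its margins positive.

*Assumption 2:* $A_k$ is an $\mathcal F_k$-measurable majorant metric at $x_k$.

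*Assumption 3:* For some $C\in[0,\infty)$, $\mathbb E_k\epsilon_k=0$ and $\mathbb E_k\|\epsilon_k\|^2\le C^2\|\nabla F_\mu(x_k)\|^2$.

*Assumption 4:* $(\gamma_k)$ is deterministic, positive and bounded, and $\Gamma_k=\sum_{j<k}\gamma_j\to\infty$.

### B. Main results

We begin with constraints that every majorant obeys.

*Lemma 1:* Let Assumption 1 hold, and let $A$ be a majorant metric at $x$.

(i) For all $i$ and $v$, $\|v\|_A^2\ge\frac1m\omega(\ell_i^\top x)(\ell_i^\top v)^2$. Moreover $A^{-1}\preceq K(1+\|x\|)I$, where $K$ depends only on $L$.

(ii) $\|\nabla F_\mu(x)\|_{A^{-1}}^2\le2F_\mu(x)$.

(iii) If $\mu=0$ and $\sigma=b^\top x>F(x)$, then for all $v$,
$$|b^\top v|\le\frac{\sqrt{2\sigma}}{1-\sqrt{F(x)/\sigma}}\,\|v\|_A .$$

Part (iii) limits the growth of the mean margin and leads to the lower bound.

*Theorem 1:* Let $\mu=0$ and let Assumptions 1–4 hold. Almost surely (a.s.):

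(i) $\limsup_k F(x_k)\,\Gamma_k\log\Gamma_k\ge c/\sqrt{1+C^2}$, where $c>0$ depends only on $L$.

(ii) If the subspaces are predictable, $\limsup_k F(x_k)\,\Gamma_k\log\Gamma_k\ge 1/(2\rho)$.

The constant in (ii) is attained on every dataset satisfying Assumption 1.

*Theorem 2:* Let $\mu=0$, let Assumptions 1, 3 and 4 hold, and run SMM. Suppose that either $\sum_k\gamma_k^2<\infty$, or $C=0$ and $\gamma_k\le1$ for all $k$. Then, a.s.,
$$F(x_k)\sim\frac1{2\rho\,\Gamma_k\log\Gamma_k},\qquad \frac{x_k}{\log\Gamma_k}\to u,$$
where $u$ is a possibly random element of $X^*$.

For the stepsizes $\gamma_k=(k+1)^{-0.51}$ of [7], this gives $F(x_k)\sim1/(2\rho k^{0.49}\log k)$, whatever the noise level. We now turn to the penalized problem.

*Theorem 3:* Let Assumptions 1–4 hold, with $\mu\in[0,1]$. Fix $S>0$ and $\beta\in(0,1)$, and suppose that one of the following holds.

(a) $C=0$ and $\gamma_k\le2$ for all $k$.

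(b) $\sum_k\gamma_k^2\le S$, $g_k\in\operatorname{range}D_k$, $\eta I\preceq A_k\preceq\nu I$ and $C^2+C\le\eta/\nu$, for some $\eta,\nu>0$.

There is $c>0$, depending only on $(L,x_0,S,\beta)$, such that with probability at least $1-\beta$,

$$(\forall k)\quad F_\mu(x_k)\ge\frac{c}{(2+\Gamma_k)\log(2+\Gamma_k)}. \tag{7}$$

On this event, for $\mu>0$ small enough, $F_\mu(x_k)\le2\min F_\mu$ implies $\Gamma_k\ge c'/(\mu\log^3(1/\mu))$, where $c'>0$ depends on the same quantities as $c$.

### C. Discussion about the assumptions

Case (b) contains the setting of [7], whose noise threshold $C_{\max}$ is the positive root of $C^2+C=\eta/\nu$. Since $\Gamma_k^2\le Sk$, the scheme then needs at least of order $\mu^{-2}\log^{-6}(1/\mu)$ iterations.

In case (a), the bound is tight up to logarithms. With (3), unit stepsizes and the gradient in the subspace, the optimality gap contracts by $1-\mu/\nu$, where $\nu=\mu+\|L\|^2/(4m)$. Hence $O(\mu^{-1}\log(1/\mu))$ iterations suffice. Nesterov's method [12] needs only $O(\mu^{-1/2}\log(1/\mu))$. On these problems, no subspace rule reproduces that acceleration.

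For $\mu=0$, uniform sampling of one or several data points satisfies Assumption 3, by (9) below. For $\mu>0$ it generally does not, because its variance does not vanish at the minimizer. If $L$ is rank deficient, our results apply to the problem restricted to its row space.

Theorem 1 bounds an upper limit, whereas Theorem 3 bounds every iterate but has no sharp constant. Section V-B shows that predictability cannot be removed from Theorem 1(ii).

### D. Link to existing works

The analyses in [3], [7] require a coercive objective, and the rates in [4] concern strongly convex problems. The curvature $\omega$ is known to be optimal for a single logistic term [5], and Lemma 1(i) reuses that argument. Local rates for the bounds of [1] and [9] are compared in [6]. Theorems 1 and 2 compare entire trajectories, over all majorants of the sum and all predictable subspaces. We know of no earlier result of this kind.

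On separable data, gradient descent and its stochastic version have loss of order $1/k$ at a suitable constant stepsize, and converge in direction to the maximum-margin classifier [11], [16]. The best MM scheme with bounded stepsizes therefore gains only a logarithm. Growing stepsizes can give much faster rates [10], so the obstruction is not one of information.

The closest result to the directional part of Theorem 2 is that of Pesme, Dragomir and Flammarion [13] on noise-free mirror flow; see also [19] for homogeneous potentials. Indeed, (3) is the Hessian of a potential growing like $\sum_i|\ell_i^\top x|\log|\ell_i^\top x|$, and their horizon function principle suggests (6). Theorem 2 treats the discrete stochastic iteration, allows (6) to have several solutions, and gives the exact rate. The entropy potential in its proof is borrowed from the study of Physarum dynamics [2], [18].

## IV. Proofs

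### A. Notation and tools

Set $p=-f'$, so that $p(t)=1/(1+e^t)$, and $\Delta a_k=a_{k+1}-a_k$. Write
$$t_{k,i}=\ell_i^\top x_k,\quad \tau_k=\min_it_{k,i},\quad \sigma_k=b^\top x_k,\quad P_k=\frac1m\sum_ip(t_{k,i}).$$
Also write $F_k=F(x_k)$, $\nabla F_k=\nabla F(x_k)$ and $\theta_k=-\log F_k$. Positive constants $c,K$ may change from line to line and depend only on $L$ unless stated otherwise. Constants in $O(\cdot)$ may depend on the sample path.

We have

$$\frac1{4(1+|t|)}\le\omega(t)\le\min\Big\{\frac14,\frac1{2|t|}\Big\},\qquad |f'''|\le f''\le p\le f. \tag{8}$$

Hence $\log f$ is 1-Lipschitz, and $G=\log F$ has bounded derivatives of orders one to three. For $u\in X^*$ we have $-u^\top\nabla F_k\ge P_k$, so

$$cP_k\le\|\nabla F_k\|\le KP_k\le K\min\{1,F_k\}. \tag{9}$$

If $F_k\to0$, then for large $k$,

$$P_k=F_k+O(F_k^2),\quad \tau_k=\theta_k+O(1),\quad 1+\|x_k\|\le K\sigma_k,\quad \tau_k\le\rho\sigma_k. \tag{10}$$

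We write $a_k\doteq a'_k$ when $\sum_k(a_k-a'_k)$ converges, and use two standard facts.

**(M)** Let $\xi_k$ be $\mathcal F_{k+1}$-measurable. Then $\xi_k\doteq\mathbb E_k\xi_k$ a.s. on $\{\sum\mathbb E_k\xi_k^2<\infty\}$. If $\xi_k\ge0$, then $\sum\xi_k<\infty$ a.s. on $\{\sum\mathbb E_k\xi_k<\infty\}$ [8, Ch. 2].

**(D)** If $(a_k)$ is bounded below and $\Delta a_k\le\xi_k-d_k$, with $d_k\ge0$ and $\sum\xi_k$ convergent, then $(a_k)$ converges and $\sum d_k<\infty$.

Terms that only make sense for large margins are set to zero unless $\min\{\tau_k,\theta_k\}\ge1$. This condition is $\mathcal F_k$-measurable and fails only finitely often when $F_k\to0$.

*Lemma 2:* Under Assumption 4, suppose $\theta_k\to\infty$ and $\Delta\theta_k\doteq\gamma_kF_k\theta_kn_k$, with $(n_k)$ bounded and nonnegative. If $\liminf n_k\ge\alpha>0$, then $\limsup F_k\Gamma_k\log\Gamma_k\le1/\alpha$. If $n_k\to\alpha>0$, then $F_k\Gamma_k\log\Gamma_k\to1/\alpha$ and $\theta_k\sim\log\Gamma_k$.

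*Proof.* Adding the tail of the convergent series to $\theta_k$ gives $\tilde\theta_k=\theta_k+o(1)$ with
$$\Delta\tilde\theta_k=(1+o(1))\gamma_kn_k\tilde\theta_ke^{-\tilde\theta_k}\to0 .$$
By the mean value theorem, $\Delta(e^{\tilde\theta_k}/\tilde\theta_k)=(1+o(1))\gamma_kn_k$. Summing gives $e^{\theta_k}/\theta_k\ge(\alpha-o(1))\Gamma_k$, and $e^{\theta_k}/\theta_k\sim\alpha\Gamma_k$ in the second case. Both claims follow. ∎

### B. Proof of Lemma 1

(i) Let $t=\ell_i^\top x$ and $\delta=\ell_i^\top v\neq0$. All terms of $F_\mu$ are convex, so (2) gives, for every real $s$,
$$\tfrac12s^2\|v\|_A^2\ge\tfrac1m\big[f(t+s\delta)-f(t)-s\delta f'(t)\big].$$
For $t\ne0$, take $s=-2t/\delta$. The bracket equals $t\tanh(t/2)=2t^2\omega(t)$, which proves the first claim. For $t=0$, let $s\to0$. Averaging over $i$, and using (8) and the rank of $L$, gives the second claim.

(ii) The right side of (2) is nonnegative at its minimizer.

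(iii) By (2) and (ii), $F(x+sv)\le\big(\sqrt{F(x)}+|s|\,\|v\|_A/\sqrt2\big)^2$. If $b^\top v\neq0$, take $s=-2\sigma/b^\top v$. The mean margin of $x+sv$ is $-\sigma$, so Jensen's inequality gives $F(x+sv)\ge f(-\sigma)\ge\sigma$. Rearranging concludes. ∎

### C. Proof of Theorem 1

Fix $a>0$, and work on the event $\mathcal E_a$ that $F_k\le a/(\Gamma_k\log\Gamma_k)$ for all large $k$. It suffices to show that $\mathcal E_a$ is null whenever $a$ is below the claimed constant.

Set $\Lambda_k=\log\log\Gamma_k$, and start all sums at a large index. By Assumption 4,
$$\sum_{j<k}\frac{\gamma_j}{\Gamma_j\log\Gamma_j}=\Lambda_k+O(1),\qquad \sum_k\gamma_k\Gamma_k^{-s}<\infty\quad(s>1).$$
In particular $\sum\gamma_k^2F_k^2<\infty$. By (10),

$$\sigma_k\ge(1-o(1))\rho^{-1}\log\Gamma_k,\qquad\text{so}\quad \log\sigma_k\ge\Lambda_k-O(1). \tag{11}$$

(i) By (5), (10) and Lemma 1(i), $\|B_k\|\le K\sigma_k$. Hence
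$$\Delta\log\sigma_k\le-\gamma_k\,b^\top B_kg_k/\sigma_k\le K\gamma_k\|g_k\|.$$
By (M) and (9), $\gamma_k\|g_k\|\doteq\gamma_k\mathbb E_k\|g_k\|\le K\sqrt{1+C^2}\,\gamma_kF_k$. Therefore

$$\log\sigma_k\le K\sqrt{1+C^2}\;a\Lambda_k+O(1). \tag{12}$$

Comparison with (11) proves (i).

(ii) Let $E_k=\nabla F_k^\top B_k\nabla F_k=\|B_k\nabla F_k\|_{A_k}^2$. Since $B_k$ is now $\mathcal F_k$-measurable, $\gamma_kb^\top B_k\epsilon_k/\sigma_k$ is conditionally centered, with conditional variance $O(\gamma_k^2F_k^2)$. Its series thus converges. For the remaining part of $\Delta\log\sigma_k$, Lemma 1(iii) and (11) give

$$\frac{|b^\top B_k\nabla F_k|}{\sigma_k}\le(1+o(1))\sqrt{\frac{2\rho E_k}{\log\Gamma_k}}\le(1+o(1))\Big[\frac{\Gamma_kE_k}{2a}+\frac{\rho a}{\Gamma_k\log\Gamma_k}\Big]. \tag{13}$$

We next bound $\sum\gamma_j\Gamma_jE_j$. By (12), $\sigma_k$ is at most a power of $\log\Gamma_k$. So $\sum\gamma_k^2\sigma_k^2F_k^2<\infty$, and (M) gives $\sum\|\Delta x_k\|^2<\infty$. Taylor's formula and (8) yield
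$$\Delta F_k=-\gamma_kE_k-\gamma_k\nabla F_k^\top B_k\epsilon_k+O(F_k\|\Delta x_k\|^2).$$
Multiply by $\Gamma_k$ and recall that $\Gamma_kF_k\to0$. The last term is summable. The middle term is conditionally centered, with conditional variance $O(\gamma_k^2\sigma_k^2F_k^2)$. Thus $\gamma_k\Gamma_kE_k\doteq-\Gamma_k\Delta F_k$. Summation by parts gives

$$\sum_{j<k}\gamma_j\Gamma_jE_j\le\sum_{j<k}\gamma_{j-1}F_j+O(1)\le a\Lambda_k+O(1). \tag{14}$$

By (13) and (14), $\log\sigma_k\le(\frac12+\rho a+o(1))\Lambda_k$. Together with (11), this forces $a\ge1/(2\rho)$. ∎

### D. Proof of Theorem 2

We use Stewart's theorem [17]: if $L$ has full column rank, then $\|(L^\top WL)^{-1}L^\top W\|$ is bounded over all positive diagonal matrices $W$. Transposing and using (8), we obtain

$$|\ell_i^\top A_k^{-1}v|\le K(1+|t_{k,i}|)\|v\|\qquad(v\in\mathbb R^N). \tag{15}$$

Also $A_k\preceq KI$, so $\|\nabla F_k\|^2_{A_k^{-1}}\ge cP_k^2$.

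**Step 1: the loss vanishes.** We show that, a.s.,

$$F_k\to0,\qquad \sum\gamma_kF_k^2<\infty,\qquad \sum\gamma_k^2\theta_k^2F_k^2<\infty. \tag{16}$$

Suppose first that $C=0$ and $\gamma_k\le1$. By (2), $\Delta F_k\le-c\gamma_kP_k^2$. So $F_k$ decreases and $\liminf P_k=0$. Small $P_k$ forces all margins to be large, hence $F_k\to0$. For large $k$, we then have $\sqrt{F_k}-\sqrt{F_{k+1}}\ge c\gamma_kF_k^{3/2}$. Thus $\sum\gamma_kF_k^{3/2}<\infty$, which implies (16).

Suppose now that $\sum\gamma_k^2<\infty$. By (9) and (M), $\sum\gamma_k^2\|g_k\|^2<\infty$. By (15), eventually $|\Delta t_{k,i}|\le\frac12(1+|t_{k,i}|)$. On the segment from $t_{k,i}$ to $t_{k+1,i}$ we then have $f''\le Ke^{-|t_{k,i}|/2}$. Taylor's formula and (15) give
$$\Delta F_k=-\gamma_k\|\nabla F_k\|_{A_k^{-1}}^2-\gamma_k\nabla F_k^\top A_k^{-1}\epsilon_k+O(\gamma_k^2\|g_k\|^2).$$
Since $p(t)(1+|t|)\le1+f(t)$, (15) also gives $|\nabla F_k^\top A_k^{-1}\epsilon_k|\le K(1+F_k)\|\epsilon_k\|$. By (M),
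$$\Delta\log(1+F_k)\le\frac{\Delta F_k}{1+F_k}\doteq-\frac{\gamma_k\|\nabla F_k\|^2_{A_k^{-1}}}{1+F_k}.$$
By (D), $F_k$ converges and $\sum\gamma_kP_k^2<\infty$. As before, the limit is zero, and (16) follows.

In both cases, (16) and (M) show that $\sum\gamma_kF_k\|g_k\|$, $\sum\gamma_k^2\theta_k^2\|g_k\|^2$ and $\sum\gamma_k\epsilon_k$ converge.

**Step 2: the direction converges.** Set
$$h_k=\gamma_kP_k,\qquad s_k=\sum_{j<k}h_j,\qquad q_{k,i}=\frac{p(t_{k,i})}{mP_k}.$$
Then $q_k$ is a probability vector and $-\gamma_k\nabla F_k=h_kL^\top q_k$. For large $k$, $q_{k,i}\le2e^{-(t_{k,i}-\tau_k)}$, so $q_k^\top Lx_k=\tau_k+O(1)$.

We have $\omega(t_{k,i})=(1+O(F_k))/(2t_{k,i})$, and $\Delta t_{k,i}/t_{k,i}=O(\gamma_k\|g_k\|)$ by (15). The identity $A_k\Delta x_k=-\gamma_kg_k$ therefore becomes

$$\frac1{2m}\sum_i\frac{\Delta t_{k,i}}{t_{k,i}}\,\ell_i=h_kL^\top q_k-\gamma_k\epsilon_k+O(\gamma_kF_k\|g_k\|). \tag{17}$$

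For $u\in X^*$, the numbers $\pi_i=\rho\,\ell_i^\top u/m$ are positive and sum to one. Take the inner product of (17) with $u$. Replacing $\Delta t_{k,i}/t_{k,i}$ by $\Delta\log t_{k,i}$ costs $O(\gamma_k^2\|g_k\|^2)$, so

$$\Delta\sum_i\pi_i\log t_{k,i}\doteq2\rho h_k\,q_k^\top Lu\ge2\rho h_k. \tag{18}$$

By linearity in $u$, the exceptional null set does not depend on $u$. Since $t_{k,i}\le m\sigma_k$, (18) gives $\log\sigma_k\ge2\rho s_k-O(1)$. As $(h_k)$ is bounded, it follows that $\sum h_k/\sigma_k<\infty$.

Next take the inner product of (17) with $z_k=x_k/\sigma_k$, which is bounded and $\mathcal F_k$-measurable. The left side becomes $\Delta\sigma_k/(2\sigma_k)$. With $r_k=\tau_k/\sigma_k\le\rho$, we get

$$\Delta\log\sigma_k\doteq2h_k\,q_k^\top Lx_k/\sigma_k\doteq2h_kr_k. \tag{19}$$

Since $\sigma_k\to\infty$, this shows that $\sum h_k=\infty$.

Define $H_k(u)=-\sum_i\pi_i\log(\ell_i^\top z_k)$, which is at least $-\log m$. By (18) and (19),
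$$\Delta H_k(u)\doteq-2h_k(\rho-r_k)-2\rho h_k(q_k^\top Lu-1).$$
Both terms are nonpositive. By (D), $H_k(u)$ converges for every $u\in X^*$, and $\sum h_k(\rho-r_k)<\infty$.

Along some subsequence, therefore, $r_k\to\rho$ and $z_k\to z$. Then $u=z/\rho$ belongs to $X^*$. For this $u$, $H_k(u)$ equals a constant plus the Kullback–Leibler divergence $\mathrm{KL}(Lz/m\,\|\,Lz_k/m)$. This divergence converges, and it tends to zero along the subsequence. Hence $z_k\to z$. Using (10) and (19), we conclude that

$$x_k/\theta_k\to u,\qquad \Delta\log\theta_k\doteq\Delta\log\sigma_k\doteq2\rho h_k. \tag{20}$$

**Step 3: the exact rate.** By (20), $M_k=(\theta_kA_k)^{-1}$ converges to a positive definite matrix. We have $\Delta x_k=-\gamma_k\theta_kM_kg_k$, so $\sum\|\Delta x_k\|^2<\infty$ by Step 1. Let $w_k=\nabla G(x_k)$ and $n_k=w_k^\top M_kw_k$, both of which are bounded. Then
$$\Delta\theta_k=\gamma_kF_k\theta_kn_k+\gamma_k\theta_kw_k^\top M_k\epsilon_k+O(\|\Delta x_k\|^2).$$
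By (16) and (M),

$$\Delta\theta_k\doteq\gamma_kF_k\theta_kn_k,\qquad \Delta\log\theta_k\doteq\gamma_kF_kn_k\doteq h_kn_k. \tag{21}$$

Comparison with (20) shows that $\sum h_k(n_k-2\rho)$ converges. To deduce that $n_k\to2\rho$, we show that $n_k$ cannot increase quickly.

Since $|(\log\omega)'(t)|\le1/t$ for $t>0$, we have $\|\Delta M_k\|=O(\|\Delta x_k\|/\theta_k)=O(\gamma_k\|g_k\|)$. Therefore
$$\Delta n_k=2w_k^\top M_k\nabla^2G(x_k)\Delta x_k+O(\|\Delta x_k\|^2+\gamma_k\|g_k\|).$$
By Cauchy–Schwarz, $(\nabla F_k^\top v)^2\le F_k\cdot\frac1m\sum_ip(t_{k,i})(\ell_i^\top v)^2$. Since $f''=p-p^2$, this gives $\nabla^2G(x_k)\succeq-KF_kI$.

Now substitute $\Delta x_k=-\gamma_k\theta_kM_k(F_kw_k+\epsilon_k)$. The drift contributes at most $O(\gamma_k\theta_kF_k^2)=O(h_k)$. The noise contributes a convergent series by (M). Finally, $\gamma_k\|g_k\|\doteq\gamma_k\mathbb E_k\|g_k\|=O(h_k)$. Hence, for some path-dependent $K'>0$,

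$$n_k\le n_j+K'(s_k-s_j)+o(1)\qquad(k\ge j\to\infty). \tag{22}$$

Fix $\delta>0$. If $n_k\ge2\rho+2\delta$ for a large $k$, then $n_j\ge2\rho+\delta$ for all $j\le k$ with $s_k-s_j\le\delta/(2K')$. Since $h_k\to0$ and $s_k\to\infty$, this cannot happen infinitely often without contradicting the Cauchy criterion for $\sum h_k(n_k-2\rho)$. Forward windows exclude $n_k\le2\rho-2\delta$ in the same way.

So $n_k\to2\rho$. Lemma 2, (20) and (21) finish the proof. ∎

### E. Proof of Theorem 3

Here $c,K$ may depend on $(L,x_0,S,\beta)$, but not on $\mu,\eta,\nu$. Put $\nabla_k=\nabla F_\mu(x_k)$ and $\zeta_k=\|g_k\|_{A_k^{-1}}/\|\nabla_k\|_{A_k^{-1}}$, with $\zeta_k=0$ if $\nabla_k=0$. We first show that, with probability at least $1-\beta$, for all $k$,

$$F_\mu(x_k)\le K,\qquad \gamma_k\zeta_k\le K,\qquad \sum_{j<k}\gamma_j\zeta_j\le K(1+\Gamma_k). \tag{23}$$

In case (a), this holds because $\zeta_k\le1$ and $F_\mu(x_k)$ is nonincreasing.

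In case (b), $C^2\nu/\eta\le1$ gives $\mathbb E_k\zeta_k^2\le2$. As in [7], $g_k^\top B_kg_k\ge\|g_k\|^2/\nu$ and $\|B_k\|\le1/\eta$. Hence
$$\mathbb E_k\nabla_k^\top B_kg_k=\mathbb E_k\big(g_k^\top B_kg_k-\epsilon_k^\top B_kg_k\big)\ge\Big(\frac1\nu-\frac{C+C^2}\eta\Big)\|\nabla_k\|^2\ge0.$$
By (2), (5) and Lemma 1(ii), $\mathbb E_kF_\mu(x_{k+1})\le(1+2\gamma_k^2)F_\mu(x_k)$. The maximal inequality for nonnegative supermartingales gives the first bound in (23). Markov's inequality for $\sum\gamma_k^2\zeta_k^2$ gives the second. Kolmogorov's martingale inequality for $\sum\gamma_j(\zeta_j-\mathbb E_j\zeta_j)$ gives the third.

Assume (23), and define
$$V_k=\max\{f(\tau_k),\ \mu(1+\|x_k\|)^2\},\qquad \lambda(y)=\log(e+1/y).$$
Treating $\|x_k\|\le1$ and $\|x_k\|>1$ separately shows that $V_k\le KF_\mu(x_k)\le K$. The functions $y\lambda(y)$ and $y\sqrt{\lambda(y)}$ are increasing.

Since $f(t_{k,i})\le K$, we have $1+|t_{k,i}|\le K\lambda(f(t_{k,i}))$. So Lemma 1(i) gives $\|\ell_i\|_{A_k^{-1}}\le K\sqrt{\lambda(f(t_{k,i}))}$ and $\mu\|x_k\|_{A_k^{-1}}\le KV_k$. Using $p\le f$, we get

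$$\|\Delta x_k\|_{A_k}\le\gamma_k\zeta_k\|\nabla_k\|_{A_k^{-1}}\le K\gamma_k\zeta_kV_k\sqrt{\lambda(V_k)}. \tag{24}$$

We claim that $\log V_k-\log V_{k+1}\le K\sqrt{\lambda(V_k)}\,\|\Delta x_k\|_{A_k}$. If $V_k=f(t_{k,i})$ for some $i$, this holds because $\log f$ is 1-Lipschitz. Otherwise, set $y=1+\|x_k\|$ and $y'=1+\|x_{k+1}\|$. Only the case $y'<y$ matters, and then Lemma 1(i) gives
$$\log y-\log y'\le2(\sqrt y-\sqrt{y'})\le2\|\Delta x_k\|/\sqrt y\le K\|\Delta x_k\|_{A_k}.$$
This proves the claim.

By (24), $V_{k+1}\ge V_ke^{-d_k}$, where $d_k=K\gamma_k\zeta_kV_k\lambda(V_k)$ is bounded. The function $\psi(y)=1/(y\lambda(y))$ is decreasing and satisfies $\psi(ye^{-d})\le e^d\psi(y)$ for $d\ge0$. Hence $\psi(V_{k+1})\le\psi(V_k)+K\gamma_k\zeta_k$. Since $V_0\ge f(\tau_0)$, (23) gives $V_k\lambda(V_k)\ge c/(2+\Gamma_k)$.

As $\lambda(V_k)\le KV_k^{-1/2}$, this first yields $V_k\ge c(2+\Gamma_k)^{-2}$. Then $\lambda(V_k)\le K\log(2+\Gamma_k)$, and (7) follows.

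Finally, for $u\in X^*$ and $0<\mu\le1/2$, we have $\min F_\mu\le F_\mu(u\log(1/\mu))\le K\mu\log^2(1/\mu)$. Combining this with (7) gives the last assertion. ∎

## V. Application to two classification problems

### A. A limit far from the maximum-margin classifier

Let $\varepsilon>0$ and take $\ell_1=(1,0)$, $\ell_2=(2,\varepsilon)$, $\ell_3=(4,\varepsilon)$. Since $3b=3\ell_1+2\ell_2$, the unique solution of (6) is $u=(1,-1/\varepsilon)$, and $\rho=3/5$. Under the conditions of Theorem 2, SMM with $\mu=0$ converges in direction to $u$, whose geometric margin is less than $\varepsilon$. The maximum-margin classifier is $(1,0)$, with geometric margin $1$.

For $\mu>0$ and under the assumptions of [7], SMM converges to the minimizer of $F_\mu$. The direction of this minimizer tends to $(1,0)$ as $\mu\to0$ [14]. Thus the limits $k\to\infty$ and $\mu\to0$ do not commute, and the two resulting classifiers can be nearly orthogonal.

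### B. A subspace built from the noisy gradient

*Proposition 1:* Let $m=N\ge2$ and $LL^\top=(1-r)I+r\mathbf 1\mathbf 1^\top$, with $r=1/(\sqrt m+1)$, so that $\rho=1$. Let $\mu=0$, $A_k=A_{\rm JJ}(x_k)$ and $D_k=-g_k$, where $g_k=-p(t_{k,i_k})\ell_{i_k}$ and the indices $i_k$ are independent and uniform. If Assumption 4 holds and $\sum\gamma_k^2<\infty$, then a.s.
$$\limsup_kF(x_k)\,\Gamma_k\log\Gamma_k\le\frac1{\sqrt m+1}<\frac1{2\rho}.$$

*Proof.* With $i=i_k$, the step is $\Delta x_k=\gamma_kp(t_{k,i})\,\ell_i/\|\ell_i\|_{A_k}^2$. Every margin is nondecreasing, and $\Delta t_{k,i}\ge4\gamma_kp(t_{k,i})$. For each index $j$, $\sum_k\gamma_k\mathbf 1_{\{i_k=j\}}=\infty$ a.s. Hence all margins tend to infinity.

Since $\|\ell_i\|^2_{A_k}\ge\omega(t_{k,i})/m$, we have $\|\Delta x_k\|=O(\gamma_kF_k\theta_k)$, uniformly over the sampled index. By (M), $\Delta\theta_k\doteq\gamma_kF_k\theta_kn_k$, where
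$$n_k=-\frac{\mathbb E_k\nabla F_k^\top\Delta x_k}{\gamma_kF_k^2\theta_k}$$
is bounded. For every $j$, we have $-\nabla F_k^\top\ell_j>0$ and, for large $k$,
$$\|\ell_j\|_{A_k}^2\le\frac{1+(m-1)r^2}{2m\tau_k},\qquad \|\nabla F_k\|^2\ge\frac{1+(m-1)r}{m}P_k^2 .$$
It follows that
$$n_k\ge\frac{2m\tau_k\|\nabla F_k\|^2}{(1+(m-1)r^2)F_k^2\theta_k}\ge(2-o(1))\frac{1+(m-1)r}{1+(m-1)r^2}=\sqrt m+1-o(1).$$
Lemma 2 concludes. ∎

Here the dependence of the subspace on the sample lengthens the mean step. This improves the constant by an arbitrarily large factor as $m$ grows, but by Theorem 1(i) it cannot improve the order.

## VI. Conclusion

On separable logistic regression of full column rank with bounded stepsizes, no quadratic majorant or subspace improves on the order $1/(\Gamma_k\log\Gamma_k)$ for the unpenalized loss. Among predictable subspaces, the Jaakkola–Jordan majorant on the full space is optimal, including its constant, under the stepsize conditions of Theorem 2. It converges to the classifier with the best ratio of smallest to mean margin. The sharp constant for noise-dependent subspaces remains open, as does the classifier selected by the memory gradient scheme.

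## References

[1] D. Böhning and B. G. Lindsay. Monotonicity of quadratic-approximation algorithms. *Annals of the Institute of Statistical Mathematics*, 40(4):641–663, 1988.

[2] V. Bonifaci, K. Mehlhorn, and G. Varma. Physarum can compute shortest paths. *Journal of Theoretical Biology*, 309:121–133, 2012.

[3] E. Chouzenoux and J.-B. Fest. SABRINA: A stochastic subspace majorization-minimization algorithm. *Journal of Optimization Theory and Applications*, 195:919–952, 2022.

[4] E. Chouzenoux and J.-C. Pesquet. Convergence rate analysis of the majorize-minimize subspace algorithm. *IEEE Signal Processing Letters*, 23(9):1284–1288, 2016.

[5] J. de Leeuw and K. Lange. Sharp quadratic majorization in one dimension. *Computational Statistics & Data Analysis*, 53(7):2471–2484, 2009.

[6] D. Durante and T. Rigon. Conditionally conjugate mean-field variational Bayes for logistic models. *Statistical Science*, 34(3):472–485, 2019.

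[7] J.-B. Fest and E. Chouzenoux. Stochastic majorize-minimize subspace algorithm with application to binary classification. In *Proceedings of the European Signal Processing Conference (EUSIPCO)*, 2021.

[8] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[9] T. S. Jaakkola and M. I. Jordan. Bayesian parameter estimation via variational methods. *Statistics and Computing*, 10:25–37, 2000.

[10] S. Kale, P. Manupriya, P. Marion, F. Bach, and A. Raj. Exponential convergence of (stochastic) gradient descent for separable logistic regression. *arXiv:2602.18946*, 2026.

[11] M. S. Nacson, N. Srebro, and D. Soudry. Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. In *Proceedings of AISTATS*, 2019.

[12] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[13] S. Pesme, R.-A. Dragomir, and N. Flammarion. Implicit bias of mirror flow on separable data. In *Advances in Neural Information Processing Systems*, 2024.

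[14] S. Rosset, J. Zhu, and T. Hastie. Margin maximizing loss functions. In *Advances in Neural Information Processing Systems*, 2003.

[15] J. G. Scott and L. Sun. Expectation-maximization for logistic regression. *arXiv:1306.0040*, 2013.

[16] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *Journal of Machine Learning Research*, 19(70):1–57, 2018.

[17] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112:189–193, 1989.

[18] D. Straszak and N. K. Vishnoi. On a natural dynamics for linear programming. In *Proceedings of Innovations in Theoretical Computer Science (ITCS)*, 2016.

[19] H. Sun, K. Ahn, C. Thrampoulidis, and N. Azizan. Mirror descent maximizes generalized margin and can be implemented efficiently. In *Advances in Neural Information Processing Systems*, 2022.
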